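\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Almost Every Co-clustering Is a Local Minimum of Bi-orthogonal Nonnegative Matrix Tri-Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bi-orthogonal nonnegative matrix tri-factorization is often computed by moving the orthogonality constraints into quadratic penalties. Mirzal proposed a descent algorithm for this formulation and reported that its clusterings were hardly better than random. We prove that the formulation itself has such a defect. For every data matrix of size $n$ with balanced leading singular vectors, balanced rows and columns, and a spectral gap, and for all fixed positive penalty weights, all but a fraction $\exp(-cn^{1/3})$ of the co-clusterings are induced by local minimizers. Started near a random co-clustering, Mirzal's algorithm with high probability never changes a single label. On a noiseless two-block matrix the exponent $1/3$ is optimal, and the phenomenon sets in exactly at weights of order $n^{-1/2}$, whereas the uni-orthogonal factorization is free of it for all weights $o(n^{1/2})$.
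\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) represents a data matrix $A\in\mathbb R_+^{M\times N}$ by a product of two thin nonnegative matrices \cite{Lee}. To cluster rows and columns at the same time, Ding et al.~\cite{Ding} proposed the bi-orthogonal nonnegative matrix tri-factorization (BNMtF)
\[
A\approx BSC,\qquad B^TB=I,\quad CC^T=I,
\]
with $B\in\mathbb R_+^{M\times P}$, $S\in\mathbb R_+^{P\times Q}$ and $C\in\mathbb R_+^{Q\times N}$. The two-factor model with one orthogonality constraint is called uni-orthogonal NMF (UNMF).

Mirzal replaced the constraints by quadratic penalties and, following Lin \cite{Lin}, designed descent algorithms for UNMF \cite{MirzalU} and BNMtF \cite{Mirzal}. His analysis concerns convergence to stationary points. His experiments raise a more basic question. On the Reuters corpus the UNMF algorithm reached an average mutual information of $0.82$ with the document classes, and the BNMtF algorithm only $0.067$. Does local minimization of the BNMtF objective produce meaningful clusters at all?

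In this paper we show that local optimality says almost nothing about the clusters. For a large class of data matrices, including noiseless ones, almost every co-clustering comes from a local minimizer (Theorem~\ref{t1}). Each such co-clustering has a neighbourhood of constant relative size from which the algorithm of \cite{Mirzal} never changes a label (Theorem~\ref{t2}). On a two-block matrix we find the threshold for the penalty weights and show that it is lower than that of UNMF by a factor of order at least $n$ (Theorem~\ref{t3}).

With exact constraints a row cannot change its label without passing through zero, so traps are to be expected for very large weights. The point here is that weights tending to zero suffice. Other penalty methods for orthogonal NMF are studied in \cite{Asadi,Jiang,Wang}, with emphasis on feasibility and stationarity. Zhang \cite{Zhang} constructed particular instances of nonnegative low-rank recovery with spurious local minima. In his fully observed examples, as here, several columns share one rank-one component. The closest result in form is that of Lederman et al.~\cite{Lederman}, who showed that almost every partition is a fixed point of Lloyd's algorithm when the noise and the dimension are large. That effect is caused by noise, while the one proved here needs none.

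\section{Bi-orthogonal nonnegative matrix tri-factorization}

We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm. The sum and the maximum of the absolute entries are $\|\cdot\|_1$ and $\|\cdot\|_{\max}$. Throughout, $P,Q\ge2$ are fixed and $n=\max(M,N)$. The problem is to minimize
\begin{equation}\label{J}
J(X)=\frac12\|A-BSC\|^2+\frac\alpha4\|CC^T-I\|^2+\frac\beta4\|B^TB-I\|^2
\end{equation}
over entrywise nonnegative $X=(B,S,C)$, where $\alpha,\beta>0$.\footnote{In \cite{Mirzal} the weights are printed as $\alpha/2$ and $\beta/2$, but the gradients and update rules are those of eq.~\ref{J}. We use eq.~\ref{J} everywhere, including the acceptance test of the algorithm. Theorems \ref{t1} and \ref{t3} hold under either convention.} With $Y=BSC$, $G=B^TB$ and $G'=CC^T$, the gradients are
\begin{gather*}
\Gamma_B=(Y-A)C^TS^T+\beta B(G-I),\qquad
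\Gamma_C=S^TB^T(Y-A)+\alpha(G'-I)C,\\
\Gamma_S=B^T(Y-A)C^T .
\end{gather*}
A local minimizer satisfies the KKT conditions: $\Gamma_F\ge0$ and $\Gamma_F\odot F=0$ entrywise, for $F=B,S,C$.

A \emph{co-clustering} is a pair of maps $\varphi:[M]\to[P]$, $\psi:[N]\to[Q]$. A point $X$ \emph{induces} $(\varphi,\psi)$ if $b_{m\varphi(m)}$ is the strictly largest entry of row $m$ of $B$ for every $m$, and $c_{\psi(j)j}$ is the strictly largest entry of column $j$ of $C$ for every $j$. A co-clustering is \emph{locally optimal} if some local minimizer of $J$ induces it. Fractions refer to all $P^MQ^N$ co-clusterings.

Algorithm~\ref{alg} is the method AU-B of \cite{Mirzal}. For a factor $F$, let $\bar F$ be obtained by replacing each entry $f$ whose gradient is negative by $\max(f,\sigma)$, and put
\[
D_B=\bar BSG'S^T+\beta\bar B\bar B^T\bar B,\qquad
D_C=S^TGS\bar C+\alpha\bar C\bar C^T\bar C,\qquad
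D_S=G\bar SG'.
\]
For $\sigma=\delta=0$ the trial step is the multiplicative update rule for eq.~\ref{J}.

\begin{algorithm}[h]
\caption{Mirzal's algorithm for BNMtF.}\label{alg}
\begin{algorithmic}
\FOR{$k=0,1,\ldots$ and, within each iteration, for $F=B,C,S$ in this order}
\STATE $\delta'\leftarrow\delta$
\REPEAT
\STATE $F^+\leftarrow F-\bar F\odot\Gamma_F/(D_F+\delta')$ entrywise;\quad $\delta'\leftarrow\delta'\times\mathrm{step}$
\UNTIL{replacing $F$ by $F^+$ does not increase $J$}
\STATE $F\leftarrow F^+$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Local minima of BNMtF}

Let $\lambda_1\ge\lambda_2$ be the two largest singular values of $A$. Dividing $A,S$ by $\lambda_1$ and $\alpha,\beta$ by $\lambda_1^2$ only rescales $J$, so \emph{we assume $\lambda_1=1$}. For $\kappa,\rho\ge1$ we call $A$ \emph{$(\kappa,\rho)$-regular} if
\begin{enumerate}
\item the entries of its leading unit singular vectors $u,v$ lie in $[\kappa^{-1}n^{-1/2},\kappa n^{-1/2}]$,
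\item $\lambda_2\le1-1/\kappa$, and
\item each row and column of $A$ has norm at most $\rho/\sqrt n$.
\end{enumerate}
No statistical model is assumed. For example, suppose that before normalization $A$ has entries in $[0,1]$, and that any two rows and any two columns have inner product at least $cn$. Then $A$ is regular with $\kappa,\rho$ depending only on $c$. Indeed, the entries of $AA^T$ and $A^TA$ lie in $[cn,n]$, which gives conditions 1 and 3. For small $c'>0$ the matrix $AA^T-c'\lambda_1^2uu^T$ is nonnegative and has the positive eigenvector $u$, so $\lambda_2^2\le(1-c')\lambda_1^2$. This covers positive block matrices and, with high probability, dense stochastic block models with positive edge probabilities.

\begin{theorem}\label{t1}
There are $c,K>0$, depending only on $\kappa,P,Q$, with the following property. Let $A$ be $(\kappa,\rho)$-regular and $\mu=\min(1,\alpha,\beta)$. Then all but a fraction
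\[
Kn\exp\big(-c(\mu\sqrt n/\rho^2)^{2/3}\big)
\]
of the co-clusterings are induced by a local minimizer $X$ such that
\[
\|BSC-uv^T\|\le Kn^{-2/3}
\]
and such that $J$ reaches $J(X)+c\mu/n^2$ on every continuous feasible path from $X$ along which a label changes.
\end{theorem}

Thus almost every co-clustering is locally optimal as soon as $\mu\gg\rho^2(\log n)^{3/2}/\sqrt n$. All these local minimizers give essentially the best rank-one approximation of $A$, whatever cluster structure $A$ has.

The barriers in Theorem~\ref{t1} are low, so one might hope that the algorithm does not notice them. To show that it does, take a co-clustering without empty clusters and define unit vectors $a\in\mathbb R_+^P$ and $a'\in\mathbb R_+^Q$ by
\[
a_p^2=\sum_{\varphi(m)=p}u_m^2,\qquad a_q'^2=\sum_{\psi(j)=q}v_j^2 .
\]
Let $B_0$ have the entries $u_m/a_{\varphi(m)}$ at $(m,\varphi(m))$ and zeros elsewhere. Let $C_0$ have the entries $v_j/a'_{\psi(j)}$ at $(\psi(j),j)$ and zeros elsewhere. Put $S_0=B_0^TAC_0^T$ and $X_0=(B_0,S_0,C_0)$. Let $\N(\eta)$ be the set of nonnegative $X$ with
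\[
\sqrt n\|B-B_0\|_{\max}\le\eta,\qquad \sqrt n\|C-C_0\|_{\max}\le\eta,\qquad \|S-S_0\|_{\max}\le\eta .
\]

\begin{theorem}\label{t2}
Fix $\kappa,\rho,P,Q$ and any $\alpha,\beta>0$. There are $\eta,c,K,n_0>0$ such that the following holds for every $(\kappa,\rho)$-regular $A$ with $n\ge n_0$, and for all but a fraction $\exp(-cn^{1/3})$ of the co-clusterings $(\varphi,\psi)$. Start Algorithm~\ref{alg} at any point of $\N(\eta)$, with $0\le\sigma,\delta\le\eta/\sqrt n$. Then every trial step is accepted, every iterate $X^{(k)}$ induces $(\varphi,\psi)$, and
\[
\|B^{(k)}S^{(k)}C^{(k)}-uv^T\|\le K\big((k+1)^{-1}+n^{-2/3}\big)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

This is not zero locking. All entries of $B^{(0)}$ and $C^{(0)}$ may be positive and of the same order $n^{-1/2}$, and the perturbation may even point towards the true clusters. If $A$ has constant row sums and constant column sums, then $B_0$ and $C_0$ are normalized indicator matrices. The theorem then covers the start obtained from random labels by adding a small constant to the indicators, normalizing, and setting $S=B^TAC^T$.

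\section{Results for a two-block matrix}

We now test the sharpness of these results and compare BNMtF with UNMF, whose objective is, up to transposition,
\begin{equation}\label{JU}
\frac12\|A-BW\|^2+\frac\beta4\|B^TB-I\|^2,\qquad B,W\ge0 .
\end{equation}
Fix $\theta\in(0,1)$, let $M=N=n$ be even, and let $P=Q=2$. Split the indices into two halves. Let $A$ have the entry $(1+\theta)/n$ when both indices lie in the same half, and $(1-\theta)/n$ otherwise. This matrix is $(1/(1-\theta),\sqrt2)$-regular. Both objectives attain the value $0$ at the planted clustering.

\begin{theorem}\label{t3}
For this matrix let $n\to\infty$, where $\alpha,\beta>0$ may depend on $n$.
\begin{enumerate}
\item[(a)] If $\sqrt n\min(\alpha,\beta)\to\infty$, the fraction of locally optimal co-clusterings tends to $1$.
\item[(b)] If $\sqrt n\min(\alpha,\beta)\to0$ and $\max(\alpha,\beta)=o(\sqrt n)$, it tends to $0$.
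\item[(c)] For fixed $\alpha,\beta$, it equals $1-\exp(-\Theta(n^{1/3}))$.
\item[(d)] If $\beta=o(\sqrt n)$, the fraction of maps $\varphi$ induced by a local minimizer of eq.~\ref{JU} tends to $0$.
\end{enumerate}
\end{theorem}

Informally, moving one row to another cluster crosses a penalty barrier of order $\beta/n^2$. Random labels have correlations $\varepsilon_B,\varepsilon_C\approx n^{-1/2}$ with the planted ones, and the move changes $\varepsilon_B$ by about $1/n$. In UNMF the fit rewards $\varepsilon_B^2$, so the move gains about $n^{-3/2}$. In BNMtF the rows see the data only through $S$ and $C$. The fit rewards $\varepsilon_B^2\varepsilon_C^2$, and the move gains only $n^{-5/2}$.

\section{Conclusions}

We have proved that almost every co-clustering of a regular matrix is locally optimal for penalized BNMtF, and that the algorithm of \cite{Mirzal} returns the random labels near which it was started. By a union bound, even $\exp(o(n^{1/3}))$ such restarts all do so with high probability. A guarantee of convergence to a stationary point, or even to a local minimizer, therefore cannot by itself support a claim about clustering quality.

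The results agree with the gap between UNMF and BNMtF observed in \cite{Mirzal}, but they are asymptotic, and we do not claim that the Reuters matrices satisfy the hypotheses. Theorem~\ref{t2} also does not cover initialization by independent uniform entries. That case remains open.

\appendix
\section{Landscape and convergence analysis}

The letters $c,K$ denote positive constants that may change from line to line, and $O(\cdot)$ and $\asymp$ hide such constants. In \ref{s1} and \ref{s2} they depend only on $\kappa,P,Q$.

\subsection{Typical co-clusterings}\label{s1}

Let $R=A-uv^T$ and $T=B_0^TRC_0^T$. Then $Rv=0$ and $u^TR=0$. The rows and columns of $R$ are orthogonal projections of those of $A$, so their norms are at most $\rho/\sqrt n$. For a parameter $\ell\ge1$ put
\[
\zeta=\frac{\rho\ell}{\sqrt n},\qquad \tau=\frac{\rho\ell^2}{n},\qquad \chi=n\tau\zeta=\frac{\rho^2\ell^3}{\sqrt n}.
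\]
We always assume that $\chi$ is below a sufficiently small constant. Then $\tau\le\zeta\le\chi$, $\zeta\le n^{-1/4}$ and $\tau\le n^{-2/3}$.

\begin{lemma}\label{typ}
All but a fraction $Kn\exp(-\ell^2)$ of the co-clusterings satisfy
\[
a_p,a'_q\ge c,\qquad \|RC_0^T\|_{\max}+\|B_0^TR\|_{\max}\le K\zeta/\sqrt n,\qquad \|T\|\le K\tau .
\]
For the two-block matrix the exceptional fraction is at most $K\exp(-\ell^2)$.
\end{lemma}
\begin{proof}
Choose the labels independently and uniformly. Hoeffding's inequality bounds by $2\exp(-2t^2)$ the probability that a centred sum of independent indicators with coefficient vector $z$ exceeds $t\|z\|$ in absolute value. It gives $a_p^2\ge1/(2P)$ and $a_q'^2\ge1/(2Q)$ outside probability $K\exp(-cn)\le K\exp(-\ell^2)$. Since $Rv=0$,
\[
a'_q(RC_0^T)_{mq}=\sum_j\big(1_{\psi(j)=q}-1/Q\big)r_{mj}v_j ,
\]
and the coefficient vector has norm at most $\kappa\rho/n$. Take $t=\ell$, and treat $B_0^TR$ in the same way. Given $\psi$ satisfying these bounds,
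\[
a_pT_{pq}=\sum_m\big(1_{\varphi(m)=p}-1/P\big)u_m(RC_0^T)_{mq}
\]
has a coefficient vector of norm at most $K\zeta/\sqrt n$, and we take $t=\ell$ again. There are $O(n)$ sums in all, and only $O(1)$ distinct ones for the two-block matrix.
\end{proof}

Until the end of \ref{s5} we fix such a co-clustering. We have $B_0^TB_0=I$, $C_0C_0^T=I$, $B_0a=u$ and $C_0^Ta'=v$. Hence
\[
S_0=aa'^T+T,\qquad Ta'=0,\qquad a^TT=0,
\]
and all entries of $S_0$ are at least $c$. Put $Y_0=B_0S_0C_0=uv^T+B_0TC_0$ and $R_0=A-Y_0$. Then $Y_0v=u$, $Y_0^Tu=v$, and
\begin{equation}\label{R0}
R_0v=0,\qquad u^TR_0=0,\qquad B_0^TR_0C_0^T=0,\qquad \|R_0\|_2\le1-\frac1{2\kappa}.
\end{equation}
The rows and columns of $R_0$ have norm $O(\rho/\sqrt n)$, and the entries of $R_0C_0^T$ and $B_0^TR_0$ are $O(\zeta/\sqrt n)$.

\subsection{Growth of $J$ around $X_0$}\label{s2}

Write $\dot B=B-B_0$, $\dot S=S-S_0$, $\dot C=C-C_0$, $\Delta=Y-Y_0$, and
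\[
e=e(X)=\big(\|\Delta\|^2+\|G-I\|^2+\|G'-I\|^2\big)^{1/2},\qquad \xi=\zeta+\rho\sqrt e .
\]
Let $\eta_0$ be a sufficiently small constant. Every point of $\N(\eta_0)$ induces $(\varphi,\psi)$, and $e\le Kr$ on $\N(r)$ for $r\le\eta_0$.

Error bounds for nonnegative orthogonality constraints are a known tool \cite{Jiang}. We need a local one in the $1$-norm that is uniform in $n$.

\begin{lemma}\label{eb}
On $\N(\eta_0)$ we have $\|\dot B\|_1+\|\dot C\|_1\le K\sqrt n\,e$ and $\|\dot S\|\le Ke$. In particular $X\in\N(Kne)$.
\end{lemma}
\begin{proof}
Write $B=\tilde B+V$, where $\tilde B$ keeps the entries $(m,\varphi(m))$. These entries are at least $c/\sqrt n$ and $V\ge0$, so $\sum_{p\ne q}G_{pq}\ge c\|V\|_1/\sqrt n$. Thus $\|V\|_1\le K\sqrt n\,e$ and $\|V\|^2\le Ke$.

The vector $t=SCv$ equals $a$ at $X_0$, so $t_p\asymp1$. From $\tilde Bt=u+\Delta v-Vt$ we see that column $p$ of $\tilde B$ is $a_p/t_p$ times column $p$ of $B_0$, plus a vector of $1$-norm $O(\sqrt n\,e)$. All these vectors have entries $O(n^{-1/2})$. Therefore column $p$ of $\tilde B$ has squared norm $(a_p/t_p)^2+O(e)$. Its squared norm is also $G_{pp}-O(\|V\|^2)=1+O(e)$. Hence $a_p/t_p=1+O(e)$, which proves the bound for $\dot B$. The bound for $\dot C$ is symmetric.

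Consequently $B_0^TB=I+O(e)$ and $CC_0^T=I+O(e)$. The identity $(B_0^TB)S(CC_0^T)=S_0+B_0^T\Delta C_0^T$ now gives $\dot S=O(e)$.
\end{proof}

The bounds following eq.~\ref{R0} and Lemma~\ref{eb} imply, on $\N(r)$ with $r\le\eta_0$,
\begin{equation}\label{small}
\|\dot B\|^2+\|\dot C\|^2\le Kre,\qquad \|R_0C^T\|_{\max}\le K\xi/\sqrt n,\qquad \|B^TR_0C^T\|\le K\xi e .
\end{equation}
For the last bound use $B^TR_0C^T=\dot B^T(R_0C^T)+(B_0^TR_0)\dot C^T$.

\begin{lemma}\label{key}
On $\N(\eta_0)$ we have $2|\ip{R_0}{\Delta}|\le(1-c)\|\Delta\|^2+K\xi e(\tau+e)$.
\end{lemma}
\begin{proof}
By eq.~\ref{R0}, $\ip{R_0}{\Delta}=\ip{R_0}{Y}$. With $y=u^TYv=1+O(e)$, split
\[
Y=\frac{(Yv)(u^TY)}{y}+BS'C,\qquad S'=S-\frac{(SCv)(u^TBS)}{y}.
\]
Lemma~\ref{eb} gives $SCv=a+O(e)$ and $u^TBS=a'^T+O(e)$, so $S'=T+O(e)$. By eq.~\ref{small}, $|\ip{R_0}{BS'C}|\le K\xi e(\tau+e)$. For the first part, $Yv=u+\Delta v$ and $Y^Tu=v+\Delta^Tu$, so eq.~\ref{R0} yields
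\[
|(Yv)^TR_0(Y^Tu)|\le\|R_0\|_2\,\|(I-uu^T)\Delta v\|\,\|(I-vv^T)\Delta^Tu\|\le\tfrac12\|R_0\|_2\|\Delta\|^2 .
\]
The last step holds because the two norms are those of mutually orthogonal components of $\Delta$. Finally $\|R_0\|_2/y\le1-c$ when $\eta_0$ is small.
\end{proof}

We have the identity
\begin{equation}\label{id}
J(X)-J(X_0)=\tfrac12\|\Delta\|^2-\ip{R_0}{\Delta}+\tfrac\alpha4\|G'-I\|^2+\tfrac\beta4\|G-I\|^2 .
\end{equation}
Let $0<\varepsilon\le1$ and $e\ge\varepsilon/n$. Since $\rho\tau\sqrt n\le\chi$,
\begin{equation}\label{err}
\xi e(\tau+e)\le\big(3\chi/\varepsilon+\rho\sqrt e\big)e^2 .
\end{equation}
Lemma~\ref{key} therefore gives, for such points of $\N(\eta_0)$,
\begin{equation}\label{grow}
J(X)-J(X_0)\ge\big(c\mu-K\chi/\varepsilon-K\rho\sqrt e\big)e^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t1}]
By Lemma~\ref{eb} we can fix a constant $\varepsilon\le1$ such that the compact set $\mathcal T=\{X\in\N(\eta_0):e\le\varepsilon/n\}$ lies in $\N(\eta_0/2)$. Points of $\mathcal T$ with $e<\varepsilon/n$ are then interior to $\mathcal T$ relative to the nonnegative orthant.

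Define $\ell$ by $\chi=c_1\mu$ for a small constant $c_1$. If $\ell<1$, the theorem is vacuous for large $K$. Otherwise Lemma~\ref{typ} gives the stated exceptional fraction. Where $e=\varepsilon/n$ we have $\rho\sqrt e\le\chi$, so eq.~\ref{grow} gives $J\ge J(X_0)+c\mu/n^2$. Since $X_0\in\mathcal T$, a minimizer $X$ of $J$ on $\mathcal T$ has $e<\varepsilon/n$ and is a local minimizer of eq.~\ref{J}. It induces $(\varphi,\psi)$ and satisfies $\|Y-uv^T\|\le e+\|T\|\le Kn^{-2/3}$. A path that changes a label leaves $\mathcal T$, and so passes through a point of $\mathcal T$ with $e=\varepsilon/n$.
\end{proof}

\subsection{The nonincreasing property and its rate}\label{s3}

In \ref{s3}--\ref{s5} the constants may also depend on $\rho,\alpha,\beta$. We use two radii $\eta\le\eta_1$, on which the constants do not depend. First $\eta_1$ is taken small, then $\eta$ small in terms of $\eta_1$, and then $n$ large. We define $\ell$ by $\chi=\eta^2$, so the exceptional fraction in Lemma~\ref{typ} has the form required in Theorem~\ref{t2}. Let $X^+$ be the result of one full iteration from $X$.

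\begin{lemma}\label{desc}
Let $X\in\N(\eta_1)$. The three trial steps are accepted, and the points they produce lie in $\N(K\eta_1)$. There is $\Omega=\Omega(X)\ge0$ such that
\[
J(X)-J(X^+)\ge c\Omega^2,\qquad \|X^+-X\|\le K\Omega,
\]
and, with all gradients evaluated at $X$,
\begin{equation}\label{om}
\sqrt n\sum b_{mp}(\Gamma_B)_{mp}^2+\sqrt n\sum c_{qj}(\Gamma_C)_{qj}^2+\|\Gamma_S\|^2\le K\Omega^2 .
\end{equation}
\end{lemma}
\begin{proof}
Consider a point of $\N(r)$ with $r\ge\eta$ small. The entries of $D_B+\delta$ and $D_C+\delta$ are $\asymp n^{-1/2}$, those of $D_S+\delta$ are $\asymp1$, and $\bar S=S$. We have $\|\Delta\|_{\max}\le Kr/n$ and $\|R_0C^T\|_{\max}\le K(\zeta+\|\dot C\|)/\sqrt n$, so the entries of $\Gamma_B$ are $O(r/\sqrt n)$. The same holds for $\Gamma_C$, and $\Gamma_S=O(r)$. The steps preserve nonnegativity because $\Gamma_F\le D_F$. Hence each step maps $\N(r)$ into $\N(Kr)$.

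For any matrix $E$, replacing $B$ by $B+E$ changes $J$ by
\begin{equation}\label{exp}
\ip{\Gamma_B}{E}+\tfrac12\|ESC\|^2+\tfrac\beta2\ip{G-I}{E^TE}+\tfrac\beta4\|B^TE+E^TB+E^TE\|^2 .
\end{equation}
Take $E=B^+-B$. The last two terms sum to at most $\beta\|B^TE\|^2+K\eta_1\|E\|^2$. We use the inequality of Lee and Seung \cite{Lee}: if $H$ is symmetric with nonnegative entries, $x\ge0$, and $z$ vanishes where $x$ does, then $z^THz\le\sum_{x_i>0}(Hx)_iz_i^2/x_i$. Summing over $\bar b_{mp}>0$, it gives
\begin{align*}
\|ESC\|^2&\le U_1:=\sum(\bar BSG'S^T)_{mp}E_{mp}^2/\bar b_{mp},\\
\beta\|B^TE\|^2&\le U_2:=\beta\sum(\bar B\bar B^T\bar B)_{mp}E_{mp}^2/\bar b_{mp}.
\end{align*}
The update rule gives $\ip{\Gamma_B}{E}\le-U_1-U_2$, so $J$ changes by at most $-U_1/2+K\eta_1\|E\|^2$. Put $\Omega_B^2=\sqrt n\sum\bar b_{mp}(\Gamma_B)_{mp}^2$. Then $U_1\asymp\Omega_B^2$ and $\|E\|\le K\Omega_B$. Thus $J$ decreases by at least $c\Omega_B^2$.

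The step in $C$ is symmetric and defines $\Omega_C$. The objective is quadratic in $S$ with an entrywise nonnegative Hessian, so the same inequality handles the step in $S$, with $\Omega_S=\|\Gamma_S\|$. Here each gradient is evaluated where its step is taken. Let $\Omega^2=\Omega_B^2+\Omega_C^2+\Omega_S^2$. On $\N(\eta_0)$ the gradient of $J$ is $K$-Lipschitz and the weights $\sqrt n\,c_{qj}$ are bounded. Moving the evaluation points back to $X$ therefore gives eq.~\ref{om}.
\end{proof}

\begin{lemma}\label{loj}
On $\N(K\eta_1)$ we have $|J(X)-J(X_0)|\le K\max(e,\eta/n)^2$. If $e\ge\eta/n$, then $J(X)-J(X_0)\ge ce^2$. If moreover $X\in\N(\eta_1)$, then $\Omega\ge ce^{3/2}$.
\end{lemma}
\begin{proof}
By eq.~\ref{err} with $\varepsilon=\eta$, and monotonicity of its left side in $e$,
\[
\xi e(\tau+e)\le K\sqrt{\eta_1}\max(e,\eta/n)^2 .
\]
The first two claims follow from eq.~\ref{id} and Lemma~\ref{key}.

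For the third, expand
\[
Y(t)=(B_0+t\dot B)(S_0+t\dot S)(C_0+t\dot C)=Y_0+tY_1+t^2Y_2+t^3Y_3 .
\]
Then $Y'(1)=\Delta+Y_2+2Y_3=2\Delta-Y_1+Y_3$. Lemma~\ref{eb} and eq.~\ref{small} give $\|Y_2\|+\|Y_3\|\le K\eta_1e$ and $|\ip{R_0}{Y_3}|\le K\eta_1e^2$. By eq.~\ref{R0},
\[
\ip{R_0}{Y_1}=\ip{R_0C_0^TT^T}{\dot B}+\ip{T^TB_0^TR_0}{\dot C}=O(\zeta\tau e).
\]
Use the first expression for $Y'(1)$ against $\Delta$ and the second against $R_0$. Lemma~\ref{key} gives
\[
\ip{\Delta-R_0}{Y'(1)}\ge c\|\Delta\|^2-K\sqrt{\eta_1}\,e^2 .
\]
Also $2\ip{B(G-I)}{\dot B}=\ip{G-I}{G-I+\dot B^T\dot B}\ge\|G-I\|^2-K\eta_1e^2$, and likewise for $C$. Altogether $\ip{\nabla J(X)}{X-X_0}\ge ce^2$.

On the other hand $|\dot b_{mp}|\le b_{mp}$ for every entry. The Cauchy--Schwarz inequality and eq.~\ref{om} give
\[
|\ip{\Gamma_B}{\dot B}|\le K\Omega\big(\|\dot B\|_1/\sqrt n\big)^{1/2}\le K\Omega\sqrt e .
\]
The terms for $C$ and $S$ are also at most $K\Omega\sqrt e$. Hence $ce^2\le K\Omega\sqrt e$.
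\end{proof}

\subsection{Motion of a single row}\label{s4}

The preceding lemmas control averages over the rows. To exclude even one change of label we need a potential function for each row. Put $\omega=\Omega+\xi(e+\tau)$.

\begin{lemma}\label{row}
For each row of $B$, and each column of $C$, there is a function $\Psi\ge0$ on $\N(K\eta_1)$ such that
\begin{enumerate}
\item[(i)] $\Psi\le K\eta$ on $\N(\eta)$;
\item[(ii)] the entries of that row of $\dot B$, or column of $\dot C$, are $O((\Psi+\xi)/\sqrt n)$;
\item[(iii)] $\Psi(X^+)\le\Psi(X)+K\omega$ for $X\in\N(\eta_1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $m$ and let $p=\varphi(m)$. Let the row vectors $z,z^0,g$ be $\sqrt n$ times row $m$ of $B,B_0,\Gamma_B$ respectively. Then $z_p\asymp1$. Put $Z=\sum_{q\ne p}z_q$ and
\[
\Psi=|g_p|+(K_1+1)Z,
\]
where the constant $K_1$ is fixed below. Claim (i) follows from the gradient bound in the proof of Lemma~\ref{desc}.

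\emph{The gradient.} By Lemma~\ref{eb} and eq.~\ref{small}, row $m$ of $\sqrt n(Y-A)C^T$ is
\[
zSG'-z^0S_0C_0C^T+O(\xi)=(z-z^0)a\,a'^T+O(\xi).
\]
Write it as $\nu a'^T+y$ with $ya'=0$. Then $\nu=(z-z^0)a+O(\xi)$ and $y=O(\xi)$. Moreover $yS^T=y(S-aa'^T)^T=O(\xi(e+\tau))$. With $t=Sa'$, whose entries are $\asymp1$, we obtain
\begin{equation}\label{g}
g=\nu t^T+\beta z(G-I)+O(\xi(e+\tau)).
\end{equation}
In particular $g_p=(z_p-z_p^0)a_pt_p+O(Z+\xi)$, which proves (ii).

Now let $X\in\N(\eta_1)$. The identity $B^T\Gamma_B-\Gamma_SS^T=\beta G(G-I)$ and eq.~\ref{om} show that the diagonal of $G(G-I)$ is $O(\Omega)$. Hence $G_{qq}-1=O(\Omega+e^2)=O(\omega)$ for all $q$. Put
\[
L=\sum_{q\ne p}z_qG_{qp}\ge0,\qquad U=|g_p|+L+\omega .
\]
Coordinate $p$ of eq.~\ref{g} gives $|\nu|\le KU$. Since $G$ and $z$ are nonnegative, the other coordinates give $g_q\ge cG_{pq}-KU$ for $q\ne p$.

\emph{The small entries.} The update is $z_q^+=z_q-h_q\bar z_qg_q$, where $h_q^{-1}=\sqrt n((D_B)_{mq}+\delta)\asymp1$ and $\bar z_q=\sqrt n\,\bar b_{mq}$. For $q\ne p$ we have $z_q\le\bar z_q\le\eta_1$, so $z_q^+-z_q\le-cz_qG_{pq}+K\eta_1U$. Summing, and using $|x|=2\max(x,0)-x$, we get
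\begin{equation}\label{Z}
Z^+-Z\le-cL+K\eta_1U,\qquad \sum_{q\ne p}|z_q^+-z_q|\le Z-Z^++K\eta_1U .
\end{equation}

\emph{The large entry.} We have $g=zH-w$, where $H=SG'S^T+\beta(G-I)$ and $w$ is row $m$ of $\sqrt nAC^TS^T$. Both $H$ and $w$ change by $O(\Omega)$ during the iteration. Further $\bar z_p=z_p$, $H_{pp}\ge c$, and $\sqrt n(D_B)_{mp}\ge z_pH_{pp}$. Thus $c\le h_pz_pH_{pp}\le1$. It follows that, for a constant $K_1$,
\[
|g_p^+|\le(1-c)|g_p|+K_1\sum_{q\ne p}|z_q^+-z_q|+K\Omega .
\]
Together with eq.~\ref{Z} this gives
\[
\Psi^+-\Psi\le-c|g_p|-cL+K\eta_1U+K\Omega\le K\omega
\]
when $\eta_1$ is small. This proves (iii).

The argument for a column of $C$ is the transpose of this one. Its step is taken after $B$ has moved, which changes the corresponding $H$, $w$ and $g$ by $O(\Omega)$. These errors are absorbed in $\omega$.
\end{proof}

\subsection{The sequence of iterates}\label{s5}

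\begin{proof}[Proof of Theorem~\ref{t2}]
We show by induction that all iterates lie in $\N(\eta_1)$. Suppose that $X^{(0)},\dots,X^{(k)}$ do. Put $\Phi_i=J(X^{(i)})-J(X_0)$, and let a subscript $i$ on $e,\xi,\Omega,\omega$ refer to $X^{(i)}$. By Lemmas \ref{desc} and \ref{loj}, $X^{(k+1)}\in\N(K\eta_1)$ and $\Phi_{k+1}\le\dots\le\Phi_0\le K\eta^2$. In particular $e_{k+1}\le K\eta$.

\emph{Case 1: $e_i<\eta/n$ for some $i\le k$.} Then $\Phi_{k+1}\le K(\eta/n)^2$, so $e_{k+1}\le K\eta/n$ by Lemma~\ref{loj}. Lemma~\ref{eb} gives $X^{(k+1)}\in\N(K\eta)\subset\N(\eta_1)$.

\emph{Case 2: $e_i\ge\eta/n$ for all $i\le k$.} We use the finite-length argument of \L ojasiewicz, in the discrete form of \cite{Absil}. For $i\le k$ we have $\Phi_i\asymp e_i^2$ and $\Phi_{i+1}\ge-K(\eta/n)^2\ge-K\Phi_i$. With $\hat\Phi=\max(\Phi,0)$, Lemmas \ref{desc} and \ref{loj} give
\[
\hat\Phi_i-\hat\Phi_{i+1}\ge c\Omega_i^2,\qquad \Omega_i\ge c\hat\Phi_i^{3/4}.
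\]
By concavity, $\hat\Phi_i^{1/4}-\hat\Phi_{i+1}^{1/4}\ge c\Omega_i$, so $\sum_{i\le k}\Omega_i\le K\sqrt\eta$. Also $\hat\Phi_{i+1}\le\hat\Phi_i-c\hat\Phi_i^{3/2}$, which implies $e_i\le K/(i+1)$ for $i\le k$. Hence $k+1\le Kn/\eta$. Expanding $\xi_i(e_i+\tau)$ and using $e_i^{3/2}\le K\Omega_i$, we find for large $n$
\[
\sum_{i\le k}\omega_i\le K\Big(\sqrt\eta+\zeta\log(Kn/\eta)+\tau\sqrt{n/\eta}+\chi/\eta\Big)\le K\sqrt\eta .
\]
By Lemma~\ref{row}(i) and (iii), every potential satisfies $\Psi(X^{(k+1)})\le K\sqrt\eta$. Since $\xi_{k+1}\le K\sqrt\eta$, Lemma~\ref{row}(ii) and the bound on $\dot S$ in Lemma~\ref{eb} give $X^{(k+1)}\in\N(K\sqrt\eta)\subset\N(\eta_1)$.

This completes the induction. Every iterate therefore induces $(\varphi,\psi)$, and every trial step is accepted. The two cases also show that $e_k\le K/(k+1)+K/n$. The final estimate follows from $\|Y-uv^T\|\le e+K\tau$.
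\end{proof}

\subsection{Local minimizers for the two-block matrix}

Here the constants depend only on $\theta$. Write $A=\Pi\Sigma\Pi^T$, where $\Pi\in\mathbb R^{n\times2}$ holds the normalized indicators of the two halves and $\det\Sigma=\theta$. For a positive $2\times2$ matrix $x$ let
\[
\operatorname{cr}(x)=\log\frac{x_{11}x_{22}}{x_{12}x_{21}}.
\]
If all entries are $\asymp1$, then $|\det x|\asymp|\operatorname{cr}(x)|$. Let $n_{ip}$ count the indices in half $i$ with label $p$ under $\varphi$. Call $\varphi$ \emph{mixed} if all $n_{ip}\ge n/5$, and put $\gamma_\varphi=|\operatorname{cr}((n_{ip}))|$. The same definitions apply to $\psi$.

\begin{lemma}\label{nec}
There is $K$ such that the following holds for large $n$ and $0<\alpha,\beta\le\sqrt n$. Let $\varphi,\psi$ be mixed, with $\gamma_\varphi\ge K(1+\beta)/n$ and $\gamma_\psi\ge K(1+\alpha)/n$.
\begin{enumerate}
\item[(i)] No local minimizer of eq.~\ref{JU} induces $\varphi$.
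\item[(ii)] If $(\varphi,\psi)$ is locally optimal, then $\gamma_\varphi\gamma_\psi^2\le K\beta/n$ and $\gamma_\varphi^2\gamma_\psi\le K\alpha/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a local minimizer of either problem that induces the given labels. For BNMtF set $W=SC$. Put $\Lambda=B^T(BW-A)$. The KKT conditions give $\Lambda\ge0$ for UNMF and $\Lambda C^T\ge0$ for BNMtF, so $\Lambda W^T\ge0$ in both cases.

Scaling a column of $B$, and inversely the matching row of $W$ or $S$, leaves the fit unchanged. Hence $G(G-I)$ has zero diagonal: $G_{pp}^2+G_{12}^2=G_{pp}$ for $p=1,2$. Thus $G_{11}=G_{22}$ or $G_{11}+G_{22}=1$. The latter forces $\det G=0$, which is impossible because both labels occur. So $G_{11}=G_{22}=d>G_{12}$, and $d^2+G_{12}^2=d$ gives $1/2<d\le1$.

Let $H=WW^T+\beta(G-I)$, and let $w_i$ be row $i$ of $w=\sqrt{2/n}\,\Sigma\Pi^TW^T$. A row $b$ of $B$ in half $i$ has gradient $bH-w_i\ge0$, which vanishes on the support of $b$.

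\emph{Step 1: at most two rows of $B$ have two positive entries.} Suppose that three do. Choose $f\ne0$ supported on them with $B^Tf=0$. The directions $\pm fz^T$ are feasible for all $z\in\mathbb R^2$, so eq.~\ref{exp} shows that $H$ is positive semidefinite. For two rows $b,b'$ in the same half, the KKT conditions give $(b-b')H(b-b')^T\le0$. Hence the two rows have the same gradient. Each half contains both labels, so $\Gamma_B=0$. But $G_{12}>0$, and therefore
\[
(B^T\Gamma_B)_{12}=(\Lambda W^T)_{12}+\beta G_{12}(2d-1)>0,
\]
a contradiction.

\emph{Step 2: the entries of $B$.} For every $i,p$ there is now a row in half $i$ whose only nonzero entry $x_{ip}$ is in column $p$. It satisfies
\begin{equation}\label{pure}
x_{ip}H_{pp}=w_{ip},\qquad x_{ip}H_{12}\ge w_{i,3-p}.
\end{equation}
If row $p$ of $W$ vanished, we would get $H_{pp}=0$ and hence $G=I$. Row $p$ of $\Lambda$ would then be strictly negative, contrary to the KKT conditions. So $w_{ip}>0$ and $H_{pp}>0$, and $x_{ip}$ is determined by $i$ and $p$. Since the entries of $A$ are comparable, $w_{1p}\asymp w_{2p}$. A row in half $i$ with two positive entries has $b_p\le x_{ip}$, because $H_{12}\ge0$. From $d\asymp1$ we conclude that $x_{ip}\asymp n^{-1/2}$ and $G=I+O(1/n)$. For BNMtF the same statements hold for $C$ and $G'$.

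\emph{Step 3: the remaining factor.} For BNMtF, $\Gamma_S=GSG'-B^TAC^T$, and the entries of $B^TAC^T$ are $\asymp1$. Complementarity gives $S=O(1)$, and then $\Gamma_S\ge0$ gives $s_{pq}\ge c$. Thus $\Gamma_S=0$. For UNMF the same argument applies to $\Lambda=GW-B^TA$, with entries of order $n^{-1/2}$. In both cases the rows of $W$ have norm $\asymp1$, and
\begin{equation}\label{W}
W\Pi=\begin{cases}G^{-1}(B^T\Pi)\Sigma&\text{for UNMF},\\ G^{-1}(B^T\Pi)\Sigma(C\Pi)^TG'^{-1}(C\Pi)&\text{for BNMtF}.\end{cases}
\end{equation}

\emph{Step 4: comparison of determinants.} We have $H=WW^T+O(\beta/n)$, so $H_{pp}\asymp1$ and $w_{ip}\asymp n^{-1/2}$. By eq.~\ref{pure} and the Cauchy--Schwarz inequality,
\[
|\operatorname{cr}(x)|=|\operatorname{cr}(w)|\le\log\frac{H_{12}^2}{H_{11}H_{22}}\le K\beta/n .
\]
Hence $|\det(W\Pi)|\le K\beta/n$. On the other hand
\[
(\Pi^TB)_{ip}=\sqrt{2/n}\,n_{ip}x_{ip}\big(1+O(1/n)\big)\asymp1 ,
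\]
so $|\operatorname{cr}(\Pi^TB)|=\gamma_\varphi+O((1+\beta)/n)$. If the constant in the hypothesis is large, then $|\det(\Pi^TB)|\ge c\gamma_\varphi$. For BNMtF, likewise $|\det(C\Pi)|\ge c\gamma_\psi$.

Take determinants in eq.~\ref{W}. For UNMF we get $\gamma_\varphi=O(\beta/n)$, which contradicts the hypothesis when its constant is large. For BNMtF we get $\gamma_\varphi\gamma_\psi^2=O(\beta/n)$, and the other bound follows by transposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
By the last assertion of Lemma~\ref{typ}, the proof of Theorem~\ref{t1} bounds the exceptional fraction by $K\exp(-c(\mu\sqrt n)^{2/3})$. This proves (a) and the upper bound on the exceptional fraction in (c).

Uniformly random $\varphi,\psi$ are mixed with probability tending to $1$. By the central limit theorem, $\sqrt n\,\gamma_\varphi$ and $\sqrt n\,\gamma_\psi$ converge in distribution to the absolute value of a normal variable with mean $0$ and variance $16$. Thus both exceed any given sequence tending to $0$ with probability tending to $1$. Parts (b) and (d) now follow from Lemma~\ref{nec}.

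Finally fix $\alpha,\beta$ and a large constant $K_2$. The counts $n_{11}$ and $n_{21}$ are independent binomial variables with parameters $n/2$ and $1/2$. By Stirling's formula, the event $n_{11}=\lceil n/4+K_2n^{2/3}\rceil$, $n_{21}\le n/4$ has probability at least $\exp(-O(K_2^2n^{1/3}))$. On this event $\varphi$ is mixed, apart from an event of probability $\exp(-cn)$, and $\gamma_\varphi\ge K_2n^{-1/3}$. The same holds independently for $\psi$. For large $K_2$, Lemma~\ref{nec}(ii) shows that these co-clusterings are not locally optimal. This proves the remaining bound in (c).
\end{proof}

\end{document}
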